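# On the Collapse of Completeness to Realizability in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study completeness-type assumptions in offline reinforcement learning (RL), which ask one function class to approximate the value functions of many policies. They are usually read as exponentially many realizability assumptions. We show that this reading is wrong once the policy class is polynomially richer than the function class. Suppose that any class of complexity $D$ is complete for the policies in $\Pi$ and for simple switches between them. Then the value functions of $O(HD/\varepsilon^5)$ policies linearly span those of all of $\Pi$, where $H$ is the effective horizon. The error is $\varepsilon$ plus a constant multiple of the error of the original class, and the product $HD$ is optimal up to a logarithm. Offline policy learning then needs only these few value targets and one density ratio. When the class is complete for all policies, we also identify the linear structure: one explicit kernel, which depends on neither the reward nor the class, matches the class in the supremum norm with a polynomial norm bound.

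## 1 Introduction

*Offline reinforcement learning* (RL) learns a policy from a fixed dataset. When the state space is large, its guarantees rest on assumptions about the function classes given to the learner.

Mao et al. (2024) sort these assumptions into two types. A *realizability-type* assumption asks a class to contain one target. A *completeness-type* assumption asks for one target per member of another class, for example the value function $Q_\pi$ of every $\pi\in\Pi$. The second type is fragile, since adding one policy can break it, and they argue heuristically that it can require doubly exponentially large classes. They ask whether good policies can be learned without approximating targets for every policy. Their lower bound shows that the targets of one policy are not enough when $|\Pi|=2$.

With two policies, however, "more than one" and "all" mean the same thing. The number of targets really needed is left open. So is the question of which MDPs have a small complete class at all. The assumption is adopted in order to go beyond linear models, yet its standard examples are linear (Jiang & Xie, 2025).

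This paper answers both questions. Below, $H=1/(1-\gamma)$, the class $\mathcal F$ is arbitrary, and $\varepsilon_0$ is its approximation error. Its complexity $D$ can be the log-cardinality, the pseudo-dimension or the fat-shattering dimension.

1. (Section 3) We reduce completeness to a few realizability assumptions.

   (a) Informal version of Theorem 1: If $\mathcal F$ is complete for $\Pi$ and for polynomial-size switches between its members, then $O(HD/\varepsilon^5)$ value functions span those of all of $\Pi$ up to error $6\varepsilon_0+\varepsilon$ under a given distribution. This count does not depend on the number of states, actions or policies.

   (b) Informal version of Corollary 1: Whenever such an $\mathcal F$ exists, realizing these few functions and one density ratio is enough to compete with a covered policy. The learner need not know $\mathcal F$.

2. (Section 4) If $\mathcal F$ is complete for all policies, every value function is linear in an explicit reward-free kernel, up to a common offset and uniform error $2\varepsilon_0+\varepsilon$ (Theorem 2). For finite $\mathcal F$, polynomially many features in $\log|\mathcal F|$, $H$ and $1/\varepsilon$ suffice (Corollary 2).

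3. (Section 5) The collapse persists, with a polynomial loss, when $\mathcal F$ is accurate only under the data distribution and covers non-stationary policies (Theorem 3).

4. (Section 6) Some MDPs require $\Omega(HD/\log H)$ linear features (Theorem 4). At constant accuracy, the worst-case number of value functions needed to span the rest is therefore $\widetilde\Theta(HD)$.

## 2 Preliminaries and Related Works

Appendix A lists the main notation. The letter $c$ denotes absolute constants.

### 2.1 Markov decision processes

We consider a discounted MDP $(\mathcal S,\mathcal A,P,R,\mu_0,\gamma)$ with rewards in $[0,1]$. The sets $\mathcal S$ and $\mathcal A$ are finite but arbitrarily large. Write $\mathcal Z=\mathcal S\times\mathcal A$. Policies may be randomized, and they are stationary unless we say otherwise.

We write $\mathbb P^\pi_z$ and $\mathbb E^\pi_z$ for trajectories that start at $(s_0,a_0)=z$ and follow $\pi$ from step $1$. Values are normalized to $[0,1]$:
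$$Q_\pi(z)=(1-\gamma)\,\mathbb E^\pi_z\sum_{t\ge0}\gamma^t r_t .$$
Put $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$, $V_\pi(s)=Q_\pi(s,\pi)$ and $J(\pi)=\mathbb E_{\mu_0}V_\pi$. The normalized discounted state-action occupancy from $\mu_0$ is $d_\pi$.

### 2.2 Offline policy learning

The learner knows $\mu_0$ and receives $N$ independent tuples $(s,a,r,s')$, with $(s,a)\sim d^{\mathcal D}$, $r=R(s,a)$ and $s'\sim P(\cdot|s,a)$. If $d_\pi\ll d^{\mathcal D}$, the density ratio of $\pi$ is $w_\pi=d_\pi/d^{\mathcal D}$. Under *partial coverage*, the goal is to compete with a policy whose density ratio is bounded.

### 2.3 General function approximation

Value function classes consist of functions $\mathcal Z\to[0,1]$.

**Definition 1** (Completeness). A class $\mathcal F$ is *$\varepsilon_0$-complete for* a set of policies if each $\pi$ in the set has some $f\in\mathcal F$ with $\|f-Q_\pi\|_\infty\le\varepsilon_0$.

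This is an approximate form of Example 2 of Mao et al. (2024). It also follows from Bellman completeness. If the Bellman operator $\mathcal T^\pi$ maps $\mathcal F$ to within $\varepsilon_0$ of $\mathcal F$ in the supremum norm, then iterating it places $Q_\pi$ within $H\varepsilon_0$ of the closure of $\mathcal F$.

**Definition 2** (Complexity). For $\eta\ge0$, let $D_\eta(\mathcal F)$ be the least $D\ge1$ such that, for all $m$, all $z_1,\dots,z_m\in\mathcal Z$ and all $w\in\mathbb R^m$,
$$\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^m\xi_iw_if(z_i)\le\sqrt D\,\|w\|_2+\eta\|w\|_1 .$$
Here the $\xi_i$ are independent uniform signs.

By Lemma 1, $D_\eta(\mathcal F)$ is at most $c(1+X)$, where $X$ is any of $\log|\mathcal F|$, the pseudo-dimension, and the fat-shattering dimension at scale $\eta/c$.

### 2.4 Structure of value functions

Earlier structural results start from a class that is already linear. Chen & Jiang (2019) relate completeness of piecewise constant functions to bisimulation. Zanette et al. (2020) compare the linear notions of completeness. Weisz et al. (2023) show that an MDP in which every $Q_\pi$ is linear becomes a linear MDP after certain states are skipped. Our hand-over argument resembles their skipping policies, but here linearity is the conclusion.

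Dadashi et al. (2019) study the set of all value functions. Bellemare et al. (2019) seek its best linear representation and propose value functions as auxiliary tasks. These works do not bound the linear dimension by the complexity of a nonlinear class. Huang et al. (2021) assume all-policy completeness for two-layer networks in order to go beyond linear RL.

In offline RL, value realizability alone is insufficient even with good coverage (Foster et al., 2022; Jia et al., 2024); see Liu et al. (2026) for partial coverage. Jiang & Huang (2020) and Xie et al. (2021) handle partial coverage with targets for every policy in a class. Zhan et al. (2022) use only realizability, with targets that solve a regularized program. Our value targets are ordinary value functions, and our results concern what the completeness assumption itself implies.

## 3 On the Number of Targets

If a finite class $\mathcal F$ is complete for $\Pi$, then one policy per element of $\mathcal F$ represents all of $\Pi$. That count is exponential in the complexity $\log|\mathcal F|$.

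**Question 1.** *Is a completeness-type assumption implied by polynomially many of its targets?*

For an arbitrary list of policies it is not (Proposition 1). We show that it is once the policy class allows simple combinations of its members. Fix a reference policy $\pi_0\in\Pi$.

**Definition 3** (Switching closure). Choose $\pi_1,\dots,\pi_n\in\Pi$ and $f_0,\dots,f_n\in\mathcal F$. Let $U$ be a union of at most $n$ sets of the form
$$\Big\{s:\ \sum_{j=0}^n\beta_jf_j(s,\pi_j)>\beta\Big\},\qquad \beta_0,\dots,\beta_n,\beta\in\mathbb R .$$
The class $\Pi^{(n)}$ consists of all policies that follow $\pi_0$ on such a set $U$ and some $\pi\in\Pi$ off $U$.

The empty union gives $\Pi\subseteq\Pi^{(n)}$. A member of $\Pi^{(n)}$ consults $n+1$ critics and then chooses between two policies.

**Example 1.** If $\Pi$ contains all policies, or all deterministic policies, then $\Pi^{(n)}=\Pi$. If $\Pi$ and $\mathcal F$ are computed by networks of size $W$, then $\Pi^{(n)}$ is computed by networks of size $O(nW|\mathcal A|+n^2)$ with product and threshold gates.

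**Theorem 1.** *Let $\varepsilon\in(0,1]$, $D=D_{\varepsilon/16}(\mathcal F)$ and $n\ge2^{17}HD/\varepsilon^5$. Suppose that $\mathcal F$ is $\varepsilon_0$-complete for $\Pi^{(n)}$. Then for every distribution $\rho$ on $\mathcal Z$, there is a set $\Pi_{\rm core}\subseteq\Pi$ of at most $n$ policies such that*
$$\min_{q\in\operatorname{span}\{Q_{\pi'}:\,\pi'\in\Pi_{\rm core}\}}\|Q_\pi-q\|_{2,\rho}\le6\varepsilon_0+\varepsilon\qquad\text{for all }\pi\in\Pi .$$

The proofs for this section are in Appendix C.

### 3.1 Interpretation of Theorem 1

The proof runs as follows. If many value functions are far from linearly dependent, they single out a region of states for each starting point, and a fixed state lies in few of these regions. Switching policies inside a region changes the value function noticeably. Since the regions rarely interfere, the switches can be flipped almost independently, and this forces $\mathcal F$ to be complex.

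The contrapositive makes the heuristic of Mao et al. (2024) precise. If no $n$ policies span $\Pi$ to the stated accuracy, then *every* class that is $\varepsilon_0$-complete for $\Pi^{(n)}$ has complexity at least $2^{-17}n\varepsilon^5/H$. No choice of architecture avoids this cost. When the cost is small, a few targets can replace the whole assumption.

**Corollary 1.** *Under the conditions of Theorem 1, for every $d^{\mathcal D}$ there is a set $\Pi_{\rm core}\subseteq\Pi$ of at most $n$ policies with the following property. Give the learner $n$ and any finite classes $\Pi'\subseteq\Pi$, $\mathcal Q\subseteq[0,1]^{\mathcal Z}$ and $\mathcal W\subseteq[0,C]^{\mathcal Z}$, where $C\ge1$. Suppose that $Q_\pi\in\mathcal Q$ for every $\pi\in\Pi_{\rm core}$. Then with probability at least $1-\delta$, the algorithm of Appendix C.2 returns $\widehat\pi$ with*
$$J(\widetilde\pi)-J(\widehat\pi)\le cHC|\mathcal A|\left(\varepsilon_0+\varepsilon+\sqrt{\frac{n\log(2|\mathcal Q|)+\log(|\Pi'||\mathcal W|/\delta)}{N}}\right)$$
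*for every $\widetilde\pi\in\Pi'$ with $w_{\widetilde\pi}\in\mathcal W$.*

**Remark 1.** The learner never uses $\mathcal F$; only its existence matters. Besides $\widetilde\pi\in\Pi'$, the learner makes at most $n+1$ realizability-type assumptions. They survive any enlargement of $\mathcal Q$, of $\mathcal W$, or of $\Pi'$ inside $\Pi$. So although Mao et al. (2024) show that the targets of one policy are insufficient, those of polynomially many policies suffice under the conditions of Theorem 1.

## 4 On Completeness for All Policies

The features of Theorem 1 depend on $\rho$ and on the reward. Both dependencies disappear when $\mathcal F$ is complete for all policies.

Fix any policy $\pi_0$, such as the uniform one. Define the successor distribution (Dayan, 1993)
$$\psi_z(s)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\mathbb P^{\pi_0}_z(s_t=s).$$
Equip $\mathcal S\times[0,1]$ with the product of counting and Lebesgue measure. Let $\phi(z)\in L^2(\mathcal S\times[0,1])$ be the indicator of $\{(s,x):x\le\psi_z(s)\}$. Then $\|\phi(z)\|=1$ and
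$$\langle\phi(z),\phi(z')\rangle=\sum_s\min\{\psi_z(s),\psi_{z'}(s)\}=1-\mathrm{TV}(\psi_z,\psi_{z'}).$$
This is the histogram intersection kernel (Barla et al., 2003) applied to successor distributions.

**Theorem 2.** *Let $\varepsilon\in(0,1]$ and $D=D_{\varepsilon/6}(\mathcal F)$. If $\mathcal F$ is $\varepsilon_0$-complete for all policies, then every $\pi$ has a vector $\theta_\pi$ with*
$$\|\theta_\pi\|^2\le\frac{222H^3D}{\varepsilon^3}\qquad\text{and}\qquad\max_z\big|Q_\pi(z)-Q_{\pi_0}(z)-\langle\phi(z),\theta_\pi\rangle\big|\le2\varepsilon_0+\varepsilon .$$

**Remark 2.** Conversely, a translated kernel ball of radius $B\ge1$ has $D_0\le B^2$ (Lemma 1). So an MDP has a complete class of polynomial complexity if and only if this kernel provides one of polynomial norm, up to the stated change in accuracy. The same kernel works for every reward function.

**Corollary 2.** *Let $\varepsilon\in(0,1]$. If a finite class $\mathcal F$ is $\varepsilon_0$-complete for all policies, then a linear space of dimension $O(H^3\log^2(2|\mathcal F|)/\varepsilon^5)$ approximates every $Q_\pi$ within $4\varepsilon_0+2\varepsilon$ in the supremum norm.*

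The proofs for this section are in Appendix D.

## 5 On Accuracy Under the Data Distribution

Many offline analyses assume accuracy only under one distribution. The collapse still occurs if the class covers *non-stationary* policies, which use a different Markov decision rule at each step.

**Theorem 3.** *Let $\rho$ be a distribution on $\mathcal Z$, let $\varepsilon\in(0,1]$, and let $\mathcal F$ be finite. Suppose that every non-stationary policy $\sigma$ satisfies*
$$\min_{f\in\mathcal F}\|f-Q_\sigma\|_{2,\rho}\le\frac{\varepsilon^2}{22H^2}.$$
*Then the span of the value functions of at most $1+968H^4\log|\mathcal F|/\varepsilon^4$ stationary policies approximates $Q_\pi$ within $\varepsilon$ in $L^2(\rho)$, for every stationary $\pi$.*

No coverage assumption is needed, and an infinite class can be replaced by a net in $L^2(\rho)$. The proof is in Appendix E.

## 6 Lower Bounds

The number of targets must grow with the horizon as well as with the complexity.

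**Theorem 4.** *Let $k\ge1$ be an integer, $\varepsilon_0\in(0,1]$ and $H\ge8/\varepsilon_0$. There are an MDP with effective horizon $H$, a distribution $\rho$ and a class $\mathcal F$ such that*

1. *$\log|\mathcal F|\le4k\log H$, and $\mathcal F$ is $\varepsilon_0$-complete for all policies;*
2. *every linear space of dimension at most $\varepsilon_0Hk/12$ is at $L^2(\rho)$-distance at least $1/4$ from some $Q_\pi$.*

Take $\varepsilon_0=1/100$ and $\varepsilon=1/10$. Theorem 1 reaches error $0.16$ with $O(Hk\log H)$ policies, while $\Omega(Hk)$ features are necessary.

The same construction shows that the hypotheses of Theorem 1 matter.

**Proposition 1.** *Let $H\ge8$ and let $K\ge4$ be a power of two. There are an MDP, a distribution $\rho$ and a class $\Pi$ such that every linear space of dimension at most $(K-1)/3$ is at $L^2(\rho)$-distance at least $1/4$ from some $Q_\pi$ with $\pi\in\Pi$, although*

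1. *a class of size $K-1$ is $0$-complete for $\Pi$;*
2. *a class of size at most $K(H+2)^2$ approximates the value function of every stationary policy within $2/\sqrt H$ in $L^2(\rho)$.*

By the first item, switching cannot be dropped from Theorem 1. By the second, its constant-factor loss fails if stationary policies are approximated only in $L^2(\rho)$. The proofs are in Appendix F.

### 6.1 Limitations

Our theorems show that the core policies and the kernel exist. They do not show how to find them from offline data. The dimension grows as $\varepsilon$ decreases, so Corollary 2 cannot be inserted into algorithms that need misspecification below the inverse square root of the dimension. We do not treat closure under the Bellman optimality operator alone. We also make no claim that the powers of $\varepsilon$, or the powers of $H$ in Theorems 2 and 3, are optimal.

## 7 Conclusion

When the policy class is polynomially richer than the function class, completeness is a linear assumption on the MDP. At constant accuracy, $\widetilde\Theta(HD)$ value functions are sufficient, and in the worst case necessary, to span the rest. Nonlinear approximation remains useful for representing these unknown features, but it need not represent every policy separately.

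## A Notations

| Symbol | Meaning |
|---|---|
| $H$ | effective horizon $1/(1-\gamma)$ |
| $\pi_0$ | reference policy |
| $\varepsilon_0$ | approximation error of $\mathcal F$ |
| $D_\eta(\mathcal F)$ | complexity of $\mathcal F$ at scale $\eta$ |
| $\Pi^{(n)}$ | switching closure of $\Pi$ |
| $\langle\cdot,\cdot\rangle_\rho$ | inner product of $L^2(\rho)$ |
| $\psi_z$, $\phi(z)$ | successor distribution under $\pi_0$, and its feature vector |

## B Helper Lemmas

**Lemma 1** (Standard complexity bounds). *For $\mathcal F\subseteq[0,1]^{\mathcal Z}$ and $\eta>0$,*
$$D_0(\mathcal F)\le\max\{1,\tfrac12\log|\mathcal F|\},\qquad D_\eta(\mathcal F)\le c\,(1+\mathrm{fat}_{\eta/c}(\mathcal F)),\qquad D_0(\mathcal F)\le c\,(1+\mathrm{Pdim}(\mathcal F)).$$
*If $\|\phi(z)\|\le1$ for all $z$ and $B\ge1$, the class $\{f_0+\langle\phi,\theta\rangle:\|\theta\|\le B\}$ has $D_0\le B^2$, with or without clipping to $[0,1]$.*

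*Proof.* The first bound is Massart's finite class lemma applied to $f-\frac12$.

For the second, Mendelson & Vershynin (2003) show that, under any probability measure, the logarithm of the $L^2$ covering number at radius $t<1$ is at most $c\,\mathrm{fat}_{t/c}(\mathcal F)\log(2/t)$. Apply this to the measure giving $z_i$ mass $\frac12(w_i^2/\|w\|_2^2+|w_i|/\|w\|_1)$. Dudley's chaining down to radius $\eta/2$ contributes at most $c\|w\|_2\sqrt{\mathrm{fat}_{\eta/c}(\mathcal F)}$. The remainder contributes at most $\eta\|w\|_1$.

The third bound follows as $\eta\to0$, because $\mathrm{fat}_t\le\mathrm{Pdim}$ for all $t>0$. The last follows from $\mathbb E\|\sum_i\xi_iw_i\phi(z_i)\|\le\|w\|_2$ and the contraction principle. $\square$

**Lemma 2** (Performance difference; Kakade & Langford, 2002). *For stationary $\pi$ and any history-dependent policy $\sigma$,*
$$Q_\pi(z)-Q_\sigma(z)=\sum_{t\ge1}\gamma^t\,\mathbb E^\sigma_z\big[V_\pi(s_t)-Q_\pi(s_t,a_t)\big].$$
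*In particular, if $\sigma$ is stationary and agrees with $\pi$ off a set $U$, then $|Q_\pi(z)-Q_\sigma(z)|\le\sum_{t\ge1}\gamma^t\mathbb P_z^\sigma(s_t\in U)$.*

*Proof.* Substitute $(1-\gamma)r_t=Q_\pi(s_t,a_t)-\gamma\mathbb E[V_\pi(s_{t+1})\mid s_t,a_t]$ into the definition of $Q_\sigma$ and telescope. For the second claim, $V_\pi(s)-Q_\pi(s,\sigma)$ vanishes off $U$ and lies in $[-1,1]$. $\square$

The next lemma is the main tool. It says that a random change of policy that rarely touches any given state has little effect.

**Lemma 3** (Rare switches). *Fix a policy $\pi$ and an integer $m\ge1$. Let $\omega$ be a random variable with finitely many values. Each value determines a set $U_\omega\subseteq\mathcal S$ and a policy $\sigma_\omega$ that agrees with $\pi$ off $U_\omega$. Suppose that $\mathbb P(s\in U_\omega)\le p$ for every $s$.*

*Given $\omega_1,\dots,\omega_m$ and $I\subseteq[m]$, define a policy $\sigma_I$ as follows. At $s$, it follows $\sigma_{\omega_i}$ for the least $i\in I$ with $s\in U_{\omega_i}$, and it follows $\pi$ if there is no such $i$. If $\mathcal F$ is $\varepsilon_0$-complete for all these policies, then for every $\eta\ge0$,*
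$$\big(\mathbb E\|Q_{\sigma_\omega}-Q_\pi\|_\infty^2\big)^{1/2}\le2\Big(\varepsilon_0+\eta+\sqrt{D_\eta(\mathcal F)/m}+Hmp\Big).$$

*Proof.* Let $\kappa$ be the left-hand side, and assume $\kappa>0$. Draw independent copies $\omega_1,\dots,\omega_m$ of $\omega$. Let $y_i$ be a maximizer of $|Q_{\sigma_{\omega_i}}-Q_\pi|$, chosen as a function of $\omega_i$, and put $w_i=Q_{\sigma_{\omega_i}}(y_i)-Q_\pi(y_i)$. Then $\mathbb Ew_i^2=\kappa^2$ and $\mathbb E|w_i|\le\kappa$.

Draw independent uniform signs $\xi_i$ and let $I=\{i:\xi_i=1\}$. The policy $\sigma_{I\cap\{i\}}$ is $\sigma_{\omega_i}$ when $\xi_i=1$ and $\pi$ otherwise. Hence
$$\mathbb E\big[\xi_iw_iQ_{\sigma_{I\cap\{i\}}}(y_i)\big]=\kappa^2/2 .$$

The policies $\sigma_I$ and $\sigma_{I\cap\{i\}}$ agree off $\bigcup_{l\ne i}U_{\omega_l}$. Condition on $(\omega_i,\xi_i)$. This fixes the law of the trajectory of $\sigma_{I\cap\{i\}}$ from $y_i$, while each state still lies in that union with probability at most $mp$. By Lemma 2,
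$$\mathbb E\Big[\big|Q_{\sigma_I}(y_i)-Q_{\sigma_{I\cap\{i\}}}(y_i)\big|\ \Big|\ \omega_i,\xi_i\Big]\le Hmp .$$
Therefore
$$\mathbb E\sum_i\xi_iw_iQ_{\sigma_I}(y_i)\ge m\big(\kappa^2/2-Hmp\,\kappa\big).$$

On the other hand, $Q_{\sigma_I}$ is within $\varepsilon_0$ of $\mathcal F$. Conditioning on all the $\omega_i$ and applying Definition 2 bounds the same expectation by
$$\sqrt{D_\eta(\mathcal F)}\,\mathbb E\|w\|_2+(\eta+\varepsilon_0)\,\mathbb E\|w\|_1\le\sqrt{mD_\eta(\mathcal F)}\,\kappa+(\eta+\varepsilon_0)m\kappa .$$
Compare the two bounds and divide by $m\kappa/2$. $\square$

**Lemma 4** (Hand-over). *Let $\sigma$ follow $\pi_0$ on $U$ and $\pi$ off $U$. Let $\tau=\min\{t\ge1:s_t\notin U\}$, with terms containing $\gamma^\tau$ read as $0$ if $\tau=\infty$. Then*
$$\Big|Q_\pi(z)-Q_{\pi_0}(z)-\mathbb E_z^{\pi_0}\big[\gamma^\tau(V_\pi-V_{\pi_0})(s_\tau)\big]\Big|\le2\|Q_\sigma-Q_\pi\|_\infty .$$

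*Proof.* The policies $\sigma$ and $\pi_0$ act identically before time $\tau$. By the strong Markov property,
$$Q_\sigma(z)-Q_{\pi_0}(z)=\mathbb E_z^{\pi_0}\big[\gamma^\tau(V_\sigma-V_{\pi_0})(s_\tau)\big].$$
Since $s_\tau\notin U$, we have $V_\sigma(s_\tau)=Q_\sigma(s_\tau,\pi)$. Replacing $Q_\sigma$ by $Q_\pi$ changes each side by at most $\|Q_\sigma-Q_\pi\|_\infty$. $\square$

## C Proofs of Section 3

### C.1 Proof of Theorem 1

**Greedy selection.** We use the greedy rule of reduced basis methods (Binev et al., 2011). Put $\Delta=6\varepsilon_0+\varepsilon$ and start from $\pi_0$. While some $\pi\in\Pi$ has $Q_\pi$ at $L^2(\rho)$-distance more than $\Delta$ from the span of the selected value functions, select it. If fewer than $n$ policies are added, the theorem holds.

Suppose instead that $\pi_1,\dots,\pi_n$ are added. Gram–Schmidt gives orthonormal $e_1,\dots,e_n\in L^2(\rho)$, all orthogonal to $Q_{\pi_0}$, with
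$$\langle Q_{\pi_j}-Q_{\pi_0},e_j\rangle_\rho>\Delta\qquad(j=1,\dots,n).\tag{1}$$

**A region for each starting point.** For $j=0,\dots,n$, choose $f_j\in\mathcal F$ within $\varepsilon_0$ of $Q_{\pi_j}$. Let $h_j(s)=f_j(s,\pi_j)-f_0(s,\pi_0)$. Then $|h_j|\le1$, and $h_j$ is within $2\varepsilon_0$ of $V_{\pi_j}-V_{\pi_0}$. With $\alpha=\varepsilon/4$, define for $z$ in the support of $\rho$
$$u_z(s)=\frac1n\sum_{j=1}^ne_j(z)h_j(s),\qquad U_z=\{s:u_z(s)>\alpha\}.$$
Orthonormality gives $\mathbb E_{z\sim\rho}u_z(s)^2=n^{-2}\sum_jh_j(s)^2\le1/n$. So for every $s$,
$$\mathbb P_{z\sim\rho}(s\in U_z)\le p:=\frac{16}{n\varepsilon^2}.$$

**Switching on these regions has little effect.** Let $\sigma_{j,z}$ follow $\pi_0$ on $U_z$ and $\pi_j$ elsewhere, and put $\kappa_j(z)=\|Q_{\sigma_{j,z}}-Q_{\pi_j}\|_\infty$. Take $m=\lceil256D/\varepsilon^2\rceil\le257D/\varepsilon^2$. The condition on $n$ gives $m\le n$ and $Hmp\le\varepsilon/16$.

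Apply Lemma 3 with $\pi=\pi_j$, $\omega=z\sim\rho$ and $\eta=\varepsilon/16$. Each $\sigma_I$ follows $\pi_0$ on a union of at most $m$ sets $U_z$ and $\pi_j$ elsewhere, so it belongs to $\Pi^{(n)}$. We obtain
$$\|\kappa_j\|_{2,\rho}\le2\varepsilon_0+3\varepsilon/8 .\tag{2}$$

**The contradiction.** Let $\tau$ be the first time $t\ge1$ with $s_t\notin U_z$. By Lemma 4,
$$Q_{\pi_j}(z)-Q_{\pi_0}(z)=\mathbb E^{\pi_0}_z[\gamma^\tau h_j(s_\tau)]+b_j(z),\qquad|b_j(z)|\le2\kappa_j(z)+2\varepsilon_0 .$$
The law of $(\tau,s_\tau)$ does not depend on $j$. Multiplying by $e_j(z)$ and averaging over $j$ gives
$$\frac1n\sum_je_j(z)\big(Q_{\pi_j}-Q_{\pi_0}\big)(z)=\mathbb E_z^{\pi_0}[\gamma^\tau u_z(s_\tau)]+\frac1n\sum_je_j(z)b_j(z).$$
The first term on the right is at most $\alpha$, because $s_\tau\notin U_z$. Integrate against $\rho$, and use (1), Cauchy–Schwarz and (2):
$$\Delta<\alpha+\max_j\|b_j\|_{2,\rho}\le\frac\varepsilon4+4\varepsilon_0+\frac{3\varepsilon}4+2\varepsilon_0=\Delta .$$
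This is a contradiction. $\square$

### C.2 Proof of Corollary 1

Let $\mu'$ be the law of $s'$ in the data. Take $\Pi_{\rm core}$ from Theorem 1 with
$$\rho=\tfrac13\big(d^{\mathcal D}+\mu_0\times\mathrm{Unif}(\mathcal A)+\mu'\times\mathrm{Unif}(\mathcal A)\big).$$
Let $\mathcal G$ consist of all linear combinations of $n$ elements of $\mathcal Q$, clipped to $[0,1]$. Clipping does not increase the distance to $Q_\pi$. So each $\pi\in\Pi$ has some $q_\pi\in\mathcal G$ with $\|q_\pi-Q_\pi\|_{2,\rho}\le\Delta$.

**The algorithm.** We use the pessimistic rule of Jiang & Huang (2020) with the class $\mathcal G$. Define
$$L(\pi,q,w)=\mathbb E_{\mu_0}q(s,\pi)+H\,\mathbb E_{d^{\mathcal D}}\Big[w(s,a)\big((1-\gamma)r+\gamma q(s',\pi)-q(s,a)\big)\Big],$$
and let $\widehat L$ replace the second expectation by the sample average. Choose $(\widehat\pi,\widehat w)\in\Pi'\times\mathcal W$ to maximize $\inf_{q\in\mathcal G}\widehat L(\pi,q,w)$.

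**Population identities.** The flow equation for $d_{\widetilde\pi}$ gives $L(\widetilde\pi,q,w_{\widetilde\pi})=J(\widetilde\pi)$ for every $q$. The Bellman equation gives $L(\pi,Q_\pi,w)=J(\pi)$ for every $w$. By the choice of $\rho$,
$$|L(\pi,q_\pi,w)-J(\pi)|\le3HC|\mathcal A|\,\Delta .$$

**Concentration.** Fix $\pi$, $w$ and $n$ elements of $\mathcal Q$. Their clipped span has pseudo-dimension at most $n$. Each summand of $\widehat L$ is bounded by $HC$, and it involves $|\mathcal A|+1$ evaluations of $q$ with coefficients bounded by $HC$. By symmetrization and Lemma 1, the expected supremum of $\pm(\widehat L-L)$ over this span is at most $cHC|\mathcal A|\sqrt{n/N}$.

Now apply McDiarmid's inequality and a union bound over the $|\Pi'||\mathcal W||\mathcal Q|^n$ choices. With probability at least $1-\delta$,
$$\sup|\widehat L-L|\le\varepsilon_N:=cHC|\mathcal A|\sqrt{\frac{n\log(2|\mathcal Q|)+\log(|\Pi'||\mathcal W|/\delta)}N}.$$
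On this event,
$$J(\widetilde\pi)-\varepsilon_N\le\inf_q\widehat L(\widetilde\pi,q,w_{\widetilde\pi})\le\widehat L(\widehat\pi,q_{\widehat\pi},\widehat w)\le J(\widehat\pi)+3HC|\mathcal A|\Delta+\varepsilon_N .\qquad\square$$

## D Proofs of Section 4

### D.1 Proof of Theorem 2

Fix $\pi$ and let $g(s)=V_\pi(s)-Q_\pi(s,\pi_0)\in[-1,1]$. By Lemma 2,
$$Q_\pi(z)-Q_{\pi_0}(z)=\gamma H\sum_s\psi_z(s)g(s).$$
Put $m=\lceil36D/\varepsilon^2\rceil$ and $\Lambda=6Hm/\varepsilon\le222HD/\varepsilon^3$.

**A candidate for one distribution.** Fix a distribution $\rho$ on $\mathcal Z$. Define
$$\nu=\Lambda\,\mathbb E_{z\sim\rho}\psi_z,\qquad\theta(s,x)=\gamma Hg(s)\mathbf 1\{x\le\nu(s)\}.$$
Then $\|\theta\|^2\le H^2\Lambda$ and $\langle\phi(z),\theta\rangle=\gamma H\sum_s\min\{\psi_z(s),\nu(s)\}g(s)$. The error at $z$ is therefore
$$\mathrm{err}(z):=Q_\pi(z)-Q_{\pi_0}(z)-\langle\phi(z),\theta\rangle=\gamma H\sum_sv_z(s)g(s),\qquad v_z:=(\psi_z-\nu)_+ .$$
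Let $U_z=\{s:\psi_z(s)>\nu(s)\}$. Markov's inequality gives $\mathbb P_{z\sim\rho}(s\in U_z)\le1/\Lambda$ for every $s$.

**The error is a difference of two values.** We realize $v_z$ by a stopping rule, in the spirit of the filling scheme (Rost, 1971). Let $P_0$ be the state transition matrix of $\pi_0$, acting on row vectors. We have $\psi_z=(1-\gamma)P(\cdot|z)+\gamma\psi_zP_0$, and hence $\nu\ge\gamma\nu P_0$. Define
$$b=(1-\gamma)P(\cdot|z)+\gamma v_zP_0 .$$
Then $b\ge0$ and
$$b\ge(1-\gamma)P(\cdot|z)+\gamma(\psi_z-\nu)P_0\ge\psi_z-\nu .$$
So $v_z\le b$. The function $\lambda=v_z/b$, with $0/0=0$, takes values in $[0,1]$ and vanishes off $U_z$.

Consider the following history-dependent policy $\sigma^\circ$. At each step $t\ge1$ before it has handed over, it plays $\pi_0$ with probability $\lambda(s_t)$. Otherwise it hands over, and plays $\pi$ at this and all later steps. The measure
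$$v(s)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\mathbb P_z^{\sigma^\circ}(s_t=s,\text{ no hand-over at steps }1,\dots,t)$$
solves $v=\lambda\cdot\big((1-\gamma)P(\cdot|z)+\gamma vP_0\big)$, and so does $v_z$. The right-hand side is a contraction in $\ell_1$, so $v=v_z$. Lemma 2 now gives
$$\mathrm{err}(z)=Q_\pi(z)-Q_{\sigma^\circ}(z).$$

**Passing to a stationary policy.** The policy $\sigma^\circ$ always plays $\pi$ off $U_z$. Consider the MDP in which $\pi$ is forced off $U_z$. In a finite discounted MDP, the largest and the smallest values over history-dependent policies are each attained by a stationary policy, simultaneously at all states (Puterman, 1994, Chapter 6). So $Q_{\sigma^\circ}(z)$ lies between the values at $z$ of two stationary policies that agree with $\pi$ off $U_z$. One of them, call it $\sigma_z$, satisfies
$$|Q_{\sigma_z}(z)-Q_\pi(z)|\ge|\mathrm{err}(z)| .$$
Lemma 3 with $\omega=z\sim\rho$, $p=1/\Lambda$ and $\eta=\varepsilon/6$ yields
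$$\mathbb E_\rho|\mathrm{err}|\le2\big(\varepsilon_0+\varepsilon/6+\varepsilon/6+\varepsilon/6\big)=2\varepsilon_0+\varepsilon .$$

**Removing the distribution.** Project $\theta$ onto the finite-dimensional span of the $\phi(z)$. This preserves the inner products and does not increase the norm. The function
$$(\theta,\rho)\mapsto\mathbb E_\rho\big|Q_\pi-Q_{\pi_0}-\langle\phi,\theta\rangle\big|$$
is continuous, convex in $\theta$ and linear in $\rho$. By the minimax theorem, a single $\theta$ with $\|\theta\|^2\le H^2\Lambda$ attains the bound for every $\rho$. Taking point masses for $\rho$ proves the theorem. $\square$

### D.2 Proof of Corollary 2

We use the $M^*$ bound (Vershynin, 2018, Theorem 9.4.2). It states that if a bounded set $T$ in a Euclidean space has Gaussian width $w(T)$, then some subspace $E$ of codimension at most $d$ satisfies $\operatorname{diam}(T\cap E)\le c\,w(T)/\sqrt d$.

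For each $f\in\mathcal F$ within $\varepsilon_0$ of some $Q_\pi$, fix one such policy $\pi_f$. Take $\theta_{\pi_f}$ from Theorem 2, inside the span of the $\phi(z)$. By Lemma 1 these vectors have norm at most $B$, where $B^2=cH^3\log(2|\mathcal F|)/\varepsilon^3$.

Let $T$ be the convex hull of the vectors $\pm\theta_{\pi_f}$. Then $w(T)\le B\sqrt{2\log(2|\mathcal F|)}$. So there is a subspace $E$ of codimension $d=O(B^2\log(2|\mathcal F|)/\varepsilon^2)$ such that every vector in $T\cap E$ has norm at most $\varepsilon$. By linear programming duality, for each $z$,
$$\min_{\phi'\in E^\perp}\max_{\theta\in T}\langle\phi(z)-\phi',\theta\rangle=\max_{\theta\in T\cap E}\langle\phi(z),\theta\rangle\le\varepsilon .$$

Let $\phi'(z)$ be a minimizer. Since $T$ is symmetric, $Q_{\pi_0}+\langle\phi',\theta_{\pi_f}\rangle$ is within $2\varepsilon_0+2\varepsilon$ of $Q_{\pi_f}$. Every $Q_\pi$ is within $2\varepsilon_0$ of some $Q_{\pi_f}$. Hence $Q_{\pi_0}$ and the $d$ coordinates of $\phi'$ span the required space. $\square$

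## E Proof of Theorem 3

Run the greedy selection of Appendix C.1 over all stationary policies, with threshold $\varepsilon$. Suppose it adds $\pi_1,\dots,\pi_n$, with $n\ge1$. We get orthonormal $e_j$ with $\langle Q_{\pi_j}-Q_{\pi_0},e_j\rangle_\rho>\varepsilon$. It suffices to show that $n\le968H^4\log|\mathcal F|/\varepsilon^4$.

**Choosing a step.** Let $g_j(s)=V_{\pi_j}(s)-Q_{\pi_j}(s,\pi_0)$. Write $g=(g_j)_j$ and $e=(e_j)_j$. Draw $z\sim\rho$, follow $\pi_0$, and put $x_t=\frac1n\mathbb E\langle e(z),g(s_t)\rangle$. By Lemma 2, $\sum_{t\ge1}\gamma^tx_t>\varepsilon$. Since $\sum_{t\ge1}\gamma^{t/2}\le2H$, some $t$ satisfies $\gamma^{t/2}x_t>\varepsilon/(2H)$. Fix this $t$.

**Choosing a policy.** Let $h(s)=\mathbb E[e(z)\mid s_t=s]\in\mathbb R^n$, with $h(s)=0$ at states of probability zero. Evaluate $g$ and $h$ at $s_t$. Jensen's inequality gives $\mathbb E\|h\|_2\le\sqrt n$. By Cauchy–Schwarz,
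$$(nx_t)^2\le\big(\mathbb E\,\|g\|_2\|h\|_2\big)^2\le\sqrt n\;\mathbb E\big[\|g\|_2^2\|h\|_2\big].$$
As $\|g\|_2^2\le\sum_l|g_l|$, some index $l$ satisfies $\mathbb E\big[|g_l|\,\|h\|_2\big]\ge\sqrt n\,x_t^2$.

**Random switching at one step.** We use Gaussian sign rounding, as in proofs of the little Grothendieck inequality. Draw $\zeta\sim\mathcal N(0,I_n)$ and let $G=\sum_j\zeta_je_j$. Let $\sigma_\zeta$ play $\pi_0$ before step $t$ and $\pi_l$ after step $t$. At step $t$, it plays $\pi_l$ if $g_l(s_t)\langle\zeta,h(s_t)\rangle>0$, and $\pi_0$ otherwise. Then
$$Q_{\sigma_\zeta}(z)=q(z)+\gamma^t\,\mathbb E_z^{\pi_0}\big[g_l(s_t)\mathbf 1\{g_l(s_t)\langle\zeta,h(s_t)\rangle>0\}\big].$$
Here $q$ is the value function of playing $\pi_0$ through step $t$ and $\pi_l$ afterwards. It does not depend on $\zeta$, so $\mathbb E\langle q,G\rangle_\rho=0$. Therefore
$$\mathbb E\langle Q_{\sigma_\zeta},G\rangle_\rho=\gamma^t\,\mathbb E\big(g_l\langle\zeta,h\rangle\big)_+=\frac{\gamma^t\,\mathbb E[|g_l|\,\|h\|_2]}{\sqrt{2\pi}}\ge\frac{\sqrt n\,\varepsilon^2}{11H^2}.$$

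Each $\langle f,G\rangle_\rho$ with $f\in\mathcal F$ is a centered Gaussian of variance at most $1$. Also, $\mathbb E\|G\|_{2,\rho}\le\sqrt n$. The hypothesis thus gives
$$\mathbb E\langle Q_{\sigma_\zeta},G\rangle_\rho\le\sqrt{2\log|\mathcal F|}+\frac{\sqrt n\,\varepsilon^2}{22H^2}.$$
Comparing the last two displays gives the bound on $n$. $\square$

## F Proofs of Section 6

### F.1 MDP structure

Let $K=2^b\ge4$ and $H\ge8$. The actions are the nonzero $j\in\{0,1\}^b$, with characters $\chi_j(x)=(-1)^{\langle j,x\rangle}$. The MDP has $k$ disjoint copies of the following component.

For each $x\in\{0,1\}^b$ there are an *entry* state and a *core* state.

- From entry state $x$, every action gives reward $0$ and leads to core state $x$.
- At core state $x$, action $j$ gives reward $(1+\chi_j(x))/2$. It leads to a uniformly random core state $x'$ of the same copy with $\chi_j(x')=\chi_j(x)$.

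Let $\rho$ be uniform over all entry states, paired with one fixed action.

### F.2 A small complete class

Fix a stationary policy and a copy. Let $V$ be the value function on its core states. With $x$ uniform, put $\bar V=\mathbb EV(x)$ and $\beta_j=\mathbb E[V(x)\chi_j(x)]$. The expected next value under action $j$ is $\bar V+\beta_j\chi_j(x)\in[0,1]$. Hence
$$|Q(x,j)-\bar V-\beta_j\chi_j(x)|\le1/H.\tag{3}$$

Let $j^*$ maximize $|\beta_j|$ and put $M=|\beta_{j^*}|$. Averaging (3) over the policy's action gives $|V(x)-\bar V|\le M+1/H$. With $\operatorname{sign}(0)=1$, define
$$y(x)=\operatorname{sign}(\beta_{j^*})\,\chi_{j^*}(x)\,(V(x)-\bar V).$$
The function $M+1/H-y$ is nonnegative and has mean $1/H$, so it is at most $K/H$ everywhere. Since $|y-M|=|V-\bar V-\beta_{j^*}\chi_{j^*}|$,
$$\|V-\bar V-\beta_{j^*}\chi_{j^*}\|_\infty\le K/H,\qquad\mathbb E|V-\bar V-\beta_{j^*}\chi_{j^*}|\le2/H.\tag{4}$$
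The second bound gives $|\beta_j|\le2/H$ for $j\ne j^*$.

Define $\mathcal F$ as follows. In each copy, choose an action $j^*$ and numbers $u_{+1},u_{-1}$ from a grid in $[0,1]$ with mesh at most $1/H$ and at most $H+2$ points. The function equals $u_{\chi_{j^*}(x)}$ at entry state $x$, and also at core state $x$ with action $j^*$. It equals $(u_{+1}+u_{-1})/2$ at all other pairs. Thus $|\mathcal F|\le(K(H+2)^2)^k$.

Round $\bar V\pm\beta_{j^*}$ to the grid. The value at entry state $x$ is $\gamma V(x)$. By (3) and (4), the resulting function approximates $Q$ with

- error at most $(K+2)/H$ in the supremum norm;
- error at most $4/H$ in $L^1(\rho)$, and hence at most $2/\sqrt H$ in $L^2(\rho)$.

### F.3 No small linear space

For $\mathbf j=(j_1,\dots,j_k)$, let $\pi_{\mathbf j}$ always play $j_i$ in copy $i$. The reward is constant along its trajectories in the core. So on the support of $\rho$,
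$$Q_{\pi_{\mathbf j}}=\frac\gamma2(1+X_{\mathbf j}),\qquad X_{\mathbf j}(i,x)=\chi_{j_i}(x).$$

Draw the $j_i$ independently and uniformly. Orthonormality of the characters gives $\mathbb E\|X_{\mathbf j}-\mathbb EX_{\mathbf j}\|_{2,\rho}^2=1-1/(K-1)$. Let $u\in L^2(\rho)$ be a unit vector, with restrictions $u_i$ to the copies. By independence and Parseval's identity,
$$\operatorname{Var}\langle X_{\mathbf j},u\rangle_\rho\le\frac1{k^2}\sum_i\frac{\mathbb E_xu_i(x)^2}{K-1}=\frac1{k(K-1)}.$$

Let $\mathcal V$ be a linear space of dimension $d\le k(K-1)/3$. The mean squared distance to $\mathcal V$ is at least the total variance orthogonal to $\mathcal V$. Since $\gamma\ge7/8$,
$$\mathbb E\operatorname{dist}(Q_{\pi_{\mathbf j}},\mathcal V)^2\ge\frac{\gamma^2}4\Big(1-\frac1{K-1}-\frac d{k(K-1)}\Big)\ge\frac{\gamma^2}{12}\ge\frac1{16}.\tag{5}$$

### F.4 Proofs of Theorem 4 and Proposition 1

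For Theorem 4, let $K$ be the largest power of two with $K\le\varepsilon_0H-2$. Since $\varepsilon_0H\ge8$, we have $K\ge4$ and $K-1\ge\varepsilon_0H/4$. By Appendix F.2, $\mathcal F$ is $\varepsilon_0$-complete and $|\mathcal F|\le H^{4k}$. Inequality (5) applies to every $d\le\varepsilon_0Hk/12$.

For Proposition 1, take $k=1$, any $K$, and $\Pi=\{\pi_j\}_j$. The lower bound is (5). The class $\{Q_{\pi_j}\}_j$ gives the first item, and Appendix F.2 gives the second. $\square$
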